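# Exact Stealth Attacks on the Smart Grid and the Complexity of Choosing the Attacked Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data injection attacks that minimize the mutual information between the state and the measurements, plus $\lambda$ times the Kullback-Leibler (KL) divergence from normal operation, are characterized exactly. The measurement model is linear and Gaussian, and the attack is independent of the state and the noise. For every $\lambda>0$ and every set of compromised sensors, the optimal attack among all distributions is unique and Gaussian, and its covariance is obtained in closed form. This corrects the two formulas in use for attacks on all sensors, which hold only at $\lambda=1$. When each sensor has a price, the complexity of choosing the sensors changes at $\lambda=1$. For $\lambda\le1$, the best set is found to any additive accuracy in polynomial time. For every fixed $\lambda>1$ the problem is NP-hard, although it remains polynomial under a sign condition on the inverse covariance of the measurements.

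## I. Introduction

Power system operators act on state estimates computed from remote measurements. Data injection attacks (DIAs) corrupt those measurements while evading bad data detection [1]. Since access to a sensor is costly, a vulnerability assessment has to determine both what is injected and where. For deterministic unobservable attacks, the smallest set of sensors is found in [2] by submodular minimization. Bayesian formulations are studied in [2] and [3].

Information-theoretic DIAs are introduced by Sun, Esnaola, Perlaza, and Poor in [4], with a cost related to the effective secrecy of [5]. In [6], the same authors weight the KL divergence by $\lambda\ge1$. Their main theorem states that the optimal Gaussian attack has covariance $\lambda^{-1}\mathbf H\boldsymbol\Sigma_{XX}\mathbf H^{\mathsf T}$, where $\mathbf H$ is the measurement matrix and $\boldsymbol\Sigma_{XX}$ is the state covariance. The case $\lambda<1$ is left open. Later work quotes the result with the factor $\lambda^{-1/2}$ instead [7, (13)], [8, (14)].

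Ye, Esnaola, Perlaza, and Harrison consider attacks on a limited number of sensors. For $\lambda\geq1$, they solve the case of one sensor in [9, Theorem 1]. For several sensors, they propose greedy heuristics with independent or correlated attack entries [7], [9].

In this paper, the following results are proved for the linear Gaussian model and attacks that are independent of the state and the noise.

1. The optimal attack is found for every $\lambda>0$ and every set of sensors, among all distributions (Theorem 1). Unless the measurements carry no signal, neither of the two formulas above is optimal for any $\lambda\ne1$. At equal, small divergence, the optimal attack can remove more information than every multiple of $\mathbf H\boldsymbol\Sigma_{XX}\mathbf H^{\mathsf T}$ by a factor of order $\sqrt{\operatorname{rank}(\mathbf H\boldsymbol\Sigma_{XX}\mathbf H^{\mathsf T})}$ (Corollary 2).
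2. The value of a set of sensors is supermodular if $\lambda\le1$, and for all $\lambda$ under a sign condition. In these cases, with a price on each sensor, the best set is computable to additive accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem 2).
3. The threshold $\lambda=1$ is exact. For every fixed $\lambda>1$, the priced problem is NP-hard in general, even with an additive error proportional to the number of sensors (Theorem 3).

Several ingredients are known. The reduction to Gaussian attacks is the worst additive noise argument of [10]. The scalar case of our covariance formula is that of [9]. The passage from scalar representations to supermodularity follows Audenaert, Hiai, and Petz [11] and Friedland and Gaubert [12].

Section II describes the model, and Section III constructs the optimal attack. Section IV bounds its probability of detection. Section V treats sensor selection, Section VI gives two examples, and Section VII concludes.

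## II. System Model

### A. Bayesian Framework with Linearized Dynamics

The measurements without and with an attack are

$$Y=\mathbf HX+Z,\qquad Y_A=Y+A,$$

where $\mathbf H\in\mathbb R^{m\times n}$, $X\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_{XX})$, and $Z\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ with $\sigma^2>0$. The vectors $X$, $Z$, and $A$ are independent. No assumption is made on the distribution $P_A$. Define

$$\boldsymbol\Omega=\mathbf H\boldsymbol\Sigma_{XX}\mathbf H^{\mathsf T},\qquad \boldsymbol\Sigma_{YY}=\boldsymbol\Omega+\sigma^2\mathbf I,\qquad \mathbf M=\sigma^2\boldsymbol\Sigma_{YY}^{-1}.$$

For $S\subseteq\{1,\dots,m\}$, let $\mathcal P(S)$ be the set of attack distributions with $A_i=0$ almost surely for all $i\notin S$. The subvector and principal submatrix indexed by $S$ are $A_S$ and $\mathbf M_S$. Since $\mathbf 0\prec\mathbf M\preceq\mathbf I$, the eigenvalues of $\mathbf M_S$ lie in $(0,1]$. Functions of symmetric matrices act on the eigenvalues, $|\cdot|$ denotes determinant for matrices, and logarithms are natural.

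### B. Information-Theoretic Setting

Disruption is measured by the *information loss* $I(X;Y)-I(X;Y_A)$, and detectability by $D(P_{Y_A}\|P_Y)$. By Pinsker's inequality, the detection probability of any test exceeds its false alarm probability by at most $\sqrt{D(P_{Y_A}\|P_Y)/2}$.

## III. Information-Theoretic Attack

### A. Generalized Stealth Attacks on a Set of Sensors

Given $\lambda>0$ and $S$, the attacker solves

$$\min_{P_A\in\mathcal P(S)}J_\lambda(P_A),\qquad J_\lambda(P_A)=I(X;Y_A)+\lambda D(P_{Y_A}\|P_Y).\tag{1}$$

The problem in [6] is the case with $\lambda\ge1$, all sensors compromised, and $P_A$ Gaussian.

### B. Optimal Attack Construction

The following two propositions reduce (1) to a strictly concave maximization.

**Proposition 1.** *If $J_\lambda(P_A)<\infty$, then $\mathbf K=\mathbb E[AA^{\mathsf T}]$ is finite and $J_\lambda(P_A)\ge J_\lambda(\mathcal N(\mathbf 0,\mathbf K))$, with equality only if $P_A=\mathcal N(\mathbf 0,\mathbf K)$.*

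*Proof.* The Donsker–Varadhan inequality, applied to $\frac14y^{\mathsf T}\boldsymbol\Sigma_{YY}^{-1}y$, shows that $Y_A$ has finite second moments. Hence so does $A$.

Let $A'\sim\mathcal N(\mathbf 0,\mathbf K)$ be independent of $(X,Z)$, and put $\delta=D(P_{Y_A}\|P_{Y_{A'}})$. The logarithm of a centered Gaussian density is a constant plus a quadratic form, so its expectation depends only on second moments. Writing $h$ for differential entropy, this gives

$$\begin{aligned}
D(P_{Y_A}\|P_Y)&=D(P_{Y_{A'}}\|P_Y)+\delta,\\
h(Y_A)&=h(Y_{A'})-\delta,\\
h(Z+A)&=h(Z+A')-D(P_{Z+A}\|P_{Z+A'}).
\end{aligned}$$

All these entropies are finite, being at least $h(Z)$. By data processing, $D(P_{Z+A}\|P_{Z+A'})\ge\delta$. Since $I(X;Y_A)=h(Y_A)-h(Z+A)$, it follows that $J_\lambda(P_A)\ge J_\lambda(P_{A'})+\lambda\delta$.

Equality in the statement forces $P_{Y_A}=P_{Y_{A'}}$. The characteristic function of $Y$ has no zeros, so $P_A=P_{A'}$. ∎

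**Proposition 2.** *Let $P_A\in\mathcal P(S)$ with $A_S\sim\mathcal N(\mathbf 0,\sigma^2\mathbf B)$. Then*

$$\begin{aligned}
I(X;Y)-I(X;Y_A)&=\tfrac12\log|\mathbf I+\mathbf B|-\tfrac12\log|\mathbf I+\mathbf M_S\mathbf B|,\\
D(P_{Y_A}\|P_Y)&=\tfrac12\operatorname{tr}(\mathbf M_S\mathbf B)-\tfrac12\log|\mathbf I+\mathbf M_S\mathbf B|.
\end{aligned}\tag{2}$$

*Hence $J_\lambda(P_A)=I(X;Y)-\frac12\Phi(\mathbf B)$, where*

$$\Phi(\mathbf B)=\log|\mathbf I+\mathbf B|+(\lambda-1)\log|\mathbf I+\mathbf M_S\mathbf B|-\lambda\operatorname{tr}(\mathbf M_S\mathbf B).$$

*For every $\lambda>0$, $\Phi$ is strictly concave on the symmetric matrices $\mathbf B\succ-\mathbf I$.*

*Proof.* The attack covariance is $\sigma^2\mathbf E\mathbf B\mathbf E^{\mathsf T}$, where $\mathbf E$ consists of the columns of $\mathbf I_m$ indexed by $S$. Substituting it in the Gaussian formulas for mutual information and divergence, and using $|\mathbf I+\mathbf U\mathbf V|=|\mathbf I+\mathbf V\mathbf U|$, yields (2).

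Let $\mathbf P=(\mathbf I+\mathbf B)^{-1}$ and $\mathbf Q=(\mathbf M_S^{-1}+\mathbf B)^{-1}$, so that $\mathbf P\succeq\mathbf Q\succ\mathbf 0$. For symmetric $\mathbf V\ne\mathbf 0$,

$$\operatorname{tr}(\mathbf{PVPV})\ge\operatorname{tr}(\mathbf{QVPV})\ge\operatorname{tr}(\mathbf{QVQV})>0.$$

The second derivative of $\Phi$ in the direction $\mathbf V$ is therefore

$$-\operatorname{tr}(\mathbf{PVPV})-(\lambda-1)\operatorname{tr}(\mathbf{QVQV})\le-\lambda\operatorname{tr}(\mathbf{QVQV})<0.\qquad∎$$

In particular, the problem stays convex for $\lambda<1$, contrary to a remark in [6].

For $\mu\in(0,1]$, let $a=a_\lambda(\mu)$ be the nonnegative root of

$$\lambda\mu^2a(1+a)=1-\mu,\qquad\text{that is,}\qquad a_\lambda(\mu)=\frac12\left(\sqrt{1+\frac{4(1-\mu)}{\lambda\mu^2}}-1\right).\tag{3}$$

With this value of $a$, define

$$g_\lambda(\mu)=\tfrac12\big[\log(1+a)+(\lambda-1)\log(1+\mu a)-\lambda\mu a\big],\qquad G_\lambda(S)=\operatorname{tr}g_\lambda(\mathbf M_S),$$

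and $G_\lambda(\emptyset)=0$.

**Theorem 1.** *For every $\lambda>0$ and every $S$, the unique solution of (1) is*

$$A_S\sim\mathcal N\big(\mathbf 0,\sigma^2a_\lambda(\mathbf M_S)\big),$$

*and its cost is $I(X;Y)-G_\lambda(S)$. When all sensors are compromised, the optimal covariance is*

$$\boldsymbol\Sigma_{AA}^\star=\frac12\left[\Big(\sigma^4\mathbf I+\frac4\lambda\boldsymbol\Omega(\boldsymbol\Omega+\sigma^2\mathbf I)\Big)^{1/2}-\sigma^2\mathbf I\right].\tag{4}$$

*Proof.* If $P_A\in\mathcal P(S)$, then the Gaussian distribution in Proposition 1 is also in $\mathcal P(S)$. It therefore suffices to maximize $\Phi$ over $\mathbf B\succeq\mathbf 0$. Its gradient is

$$(\mathbf I+\mathbf B)^{-1}+(\lambda-1)(\mathbf M_S^{-1}+\mathbf B)^{-1}-\lambda\mathbf M_S.$$

At $\mathbf B=a_\lambda(\mathbf M_S)\succeq\mathbf 0$, all three terms are diagonal in an eigenbasis of $\mathbf M_S$. The entry associated with the eigenvalue $\mu$ is

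$$\frac1{1+a}+\frac{(\lambda-1)\mu}{1+\mu a}-\lambda\mu=\frac{1-\mu-\lambda\mu^2a(1+a)}{(1+a)(1+\mu a)}=0.\tag{5}$$

By strict concavity this point is the unique maximizer, and $\Phi$ equals $2G_\lambda(S)$ there.

For the full set, $\mu=1/(1+s)$ with $s$ an eigenvalue of $\boldsymbol\Omega/\sigma^2$. Then (3) reads

$$\lambda a(1+a)=s(1+s),\tag{6}$$

which gives (4). ∎

In what follows, $\mu_i$ are the eigenvalues of $\mathbf M_S$, $s_i=1/\mu_i-1$, and $b_i=\mu_ia_\lambda(\mu_i)$. By (3),

$$\lambda b_i(b_i+\mu_i)=1-\mu_i.\tag{7}$$

**Corollary 1.** *Let $\mathbf M_S\ne\mathbf I$ and $\delta>0$. Exactly one $\lambda>0$ satisfies $\frac12\sum_i(b_i-\log(1+b_i))=\delta$. The corresponding attack is the unique minimizer of $I(X;Y_A)$ over $\mathcal P(S)$ subject to $D(P_{Y_A}\|P_Y)\le\delta$.*

*Proof.* By (2), the sum is the divergence of the optimal attack. By (3), it decreases continuously and strictly from $\infty$ to $0$ as $\lambda$ grows. Any other feasible attack has a strictly larger cost $J_\lambda$ and no larger divergence, and hence a strictly larger mutual information. ∎

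**Corollary 2.** *Let all sensors be compromised, and let $\boldsymbol\Omega\ne\mathbf 0$.*

1. *If $\lambda\ne1$, neither $\lambda^{-1}\boldsymbol\Omega$ nor $\lambda^{-1/2}\boldsymbol\Omega$ is the optimal covariance.*
2. *Suppose $\boldsymbol\Omega$ has two distinct nonzero eigenvalues. For every $\gamma>0$ with $\gamma\ne1$, an attack of the form (4) has the same divergence as $\mathcal N(\mathbf 0,\gamma\boldsymbol\Omega)$ and strictly smaller mutual information.*
3. *At a common divergence $\delta\to0$, the ratio of the information loss of (4) to that of $\mathcal N(\mathbf 0,\gamma\boldsymbol\Omega)$ tends to $\|s\|_2\|x\|_2/\langle s,x\rangle$, where $x_i=s_i/(1+s_i)$.*

*Proof.* For $s>0$, the value $a=\gamma s$ satisfies (6) exactly when $\lambda\gamma(1+\gamma s)=1+s$. With $\gamma=\lambda^{-1}$ or $\gamma=\lambda^{-1/2}$, this forces $\lambda=1$. If it holds for two values of $s$, then $\lambda\gamma=\lambda\gamma^2=1$, so $\gamma=1$. Together with Corollary 1, this proves the first two claims.

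For the third, consider an attack that is diagonal in the eigenbasis of $\boldsymbol\Omega$, with variances $\sigma^2(1+s_i)\beta_i$. By (2), its information loss is $\frac12\langle s,\beta\rangle+O(\|\beta\|_2^2)$ and its divergence is $\frac14\|\beta\|_2^2+O(\|\beta\|_2^3)$. For the scaled attack, $\beta=\gamma x$. For the optimal attack, $\beta=b$, and $\lambda b\to s$ as $\lambda\to\infty$ by (7). The two losses are thus asymptotic to $\sqrt\delta\,\langle s,x\rangle/\|x\|_2$ and $\sqrt\delta\,\|s\|_2$, respectively. ∎

If the $p$ nonzero entries of $s$ are $s_1,1,\dots,1$, the limiting ratio tends to $\sqrt{p+3}/2$ as $s_1\to\infty$. Retuning the scale factor therefore cannot repair the earlier constructions. They are the two limits of (6): $a\sim s/\lambda$ as $s\to0$, and $a\sim s/\sqrt\lambda$ as $s\to\infty$. Unlike them, (4) depends on the noise variance when $\lambda\neq1$.

## IV. Probability of Detection

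The design rule in [6, Theorem 2] concerns the covariance $\lambda^{-1}\boldsymbol\Omega$. Its argument carries over to the optimal attack as follows. Let $L$ be the likelihood ratio of $P_{Y_A}$ to $P_Y$, and let $\mathsf P_{\mathsf D}=\mathbb P[L(Y_A)\ge\tau]$.

**Proposition 3.** *Let $\tau>1$ and $t>0$. The attack in Theorem 1 satisfies $\mathsf P_{\mathsf D}\le e^{-t}$ whenever*

$$2\lambda\log\tau\ge\frac{\|s\|_2^2}{2\lambda}+2\|s\|_2\sqrt t+2\|s\|_\infty t.$$

*Proof.* If $s=0$, the attack is null and $\mathsf P_{\mathsf D}=0$. Otherwise, simultaneous diagonalization of the two covariances shows that $2\log L(Y_A)$ is distributed as $\sum_i(b_iU_i^2-\log(1+b_i))$, with $U_i$ independent standard normal variables. Since $b_i-\log(1+b_i)\le b_i^2/2$,

$$\mathsf P_{\mathsf D}\le\mathbb P\Big[\sum_ib_i(U_i^2-1)\ge2\log\tau-\tfrac12\|b\|_2^2\Big].$$

By (7), $0\le b_i\le s_i/\lambda$. The hypothesis thus makes the threshold at least $2\|b\|_2\sqrt t+2\|b\|_\infty t$. The sum reaches that level with probability at most $e^{-t}$ by [13, Lemma 1]. ∎

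## V. Selection of the Compromised Sensors

Suppose that compromising sensor $i$ has price $c_i\ge0$, and write $c(S)=\sum_{i\in S}c_i$. The attacker minimizes $J_\lambda(P_A)$ plus the price of the sensors with $\mathbb P[A_i\ne0]>0$. By Theorem 1, this is equivalent to

$$\max_S\ G_\lambda(S)-c(S).\tag{8}$$

A set function $G$ is *supermodular* if $G(S\cup T)+G(S\cap T)\ge G(S)+G(T)$ for all $S$ and $T$. It is *submodular* if $-G$ is supermodular.

### A. Polynomial-Time Selection

We first compute $g_\lambda'$. By (5), the dependence of $a$ on $\mu$ does not contribute to the derivative. Using (5) once more,

$$2g_\lambda'(\mu)=\frac{(\lambda-1)a}{1+\mu a}-\lambda a=-\frac{a}{\mu(1+a)}=w(\mu)-\frac1\mu,\tag{9}$$

where, for $0<\mu<1$,

$$w(\mu)=\frac1{\mu(1+a)}=\frac{\lambda\,(R(\mu)-\mu)}{2(1-\mu)},\qquad R(\mu)=\sqrt{\mu^2+\frac{4(1-\mu)}\lambda}.\tag{10}$$

Since $g_\lambda(1)=0$, the function $g_\lambda$ is strictly decreasing and satisfies $0\le g_\lambda(\mu)\le-\frac12\log\mu$.

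The zeros of $R^2$ are $\frac2\lambda(1\pm\sqrt{1-\lambda})$. They leave the real axis when $\lambda$ exceeds $1$, and this is the source of the threshold.

**Lemma 1.** *(a) For $0<\lambda\le1$, there is a finite nonnegative measure $\nu$ with compact support in $(1,\infty)$ such that*

$$2g_\lambda(\mu)=-\log\mu-\lambda(1-\mu)-\int\log\frac{t-\mu}{t-1}\,d\nu(t),\qquad 0<\mu\le1.$$

*(b) For $\lambda>1$, there are coefficients $\alpha_k\ge0$ such that $g_\lambda(1-x)=\sum_{k\ge2}\alpha_kx^k$ for $0\le x<1$. In particular, $g_\lambda$ is convex.*

*Proof.* (a) If $\lambda=1$, then $w=1$, and we take $\nu=0$. If $\lambda<1$, let $t_-<t_+$ be the zeros of $R^2$, and note that $t_-=2/(1+\sqrt{1-\lambda})>1$. Put $\rho(t)=\frac1\pi\sqrt{(t-t_-)(t_+-t)}$. The semicircle integral

$$\frac1\pi\int_{-r}^r\frac{\sqrt{r^2-u^2}}{y+u}\,du=y-\sqrt{y^2-r^2},\qquad y>r,$$

with $y=2/\lambda-\mu$ and $r=(t_+-t_-)/2$, gives

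$$\int_{t_-}^{t_+}\frac{\rho(t)}{t-\mu}\,dt=\frac2\lambda-\mu-R(\mu).$$

Subtract this identity from its value at $\mu=1$, where $R(1)=1$, and divide by $1-\mu$. By (10),

$$\int_{t_-}^{t_+}\frac{\rho(t)\,dt}{(t-1)(t-\mu)}=\frac{2w(\mu)}\lambda-2.$$

Thus $w(\mu)=\lambda+\int(t-\mu)^{-1}d\nu(t)$ with $d\nu(t)=\frac{\lambda\rho(t)}{2(t-1)}dt$ on $[t_-,t_+]$. Integrating (9) from $\mu$ to $1$ proves (a).

(b) Put $\theta=1-2/\lambda\in(-1,1)$. Then $R(1-x)^2=1-2\theta x+x^2$, and (10) becomes

$$w(1-x)=\frac1{1-\theta}\int_\theta^1\frac{du}{\sqrt{1-2ux+x^2}}.$$

The integrand is the generating function of the Legendre polynomials, which are bounded by $1$ in absolute value on $[-1,1]$ [14]. Hence $w(1-x)=\sum_{k\ge0}\ell_kx^k$ with $\ell_0=1$ and $|\ell_k|\le1$. By (9),

$$2g_\lambda(1-x)=\sum_{k\ge1}\frac{1-\ell_k}{k+1}\,x^{k+1}.\qquad∎$$

**Theorem 2.** *Assume one of the following:*

*(a) $0<\lambda\le1$;*

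*(b) $\lambda>1$, and $\boldsymbol\Theta\boldsymbol\Sigma_{YY}^{-1}\boldsymbol\Theta$ has nonpositive off-diagonal entries for some diagonal matrix $\boldsymbol\Theta$ with diagonal entries $\pm1$.*

*Then $G_\lambda$ is supermodular. For rational data and $0<\varepsilon<1$, a set whose value in (8) is within $\varepsilon$ of the maximum can be found in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* In case (a), Lemma 1 gives

$$2G_\lambda(S)=-\log|\mathbf M_S|-\lambda\sum_{i\in S}(1-M_{ii})-\int\log\left|\left(\frac{t\mathbf I-\mathbf M}{t-1}\right)_{\!S}\right|d\nu(t).$$

For every positive definite $\mathbf K$, the function $S\mapsto\log|\mathbf K_S|$ is submodular by Koteljanskii's inequality [12, (1.1)]. The middle term is additive over $S$. Hence $G_\lambda$ is supermodular.

In case (b), the matrix $\mathbf N=\mathbf I-\boldsymbol\Theta\mathbf M\boldsymbol\Theta$ has nonnegative entries and spectrum in $[0,1)$. By Lemma 1, $G_\lambda(S)=\sum_k\alpha_k\operatorname{tr}((\mathbf N_S)^k)$. As in [12, Lemma 4], each trace is a sum over closed walks of a nonnegative weight times the indicator that the walk lies in $S$. These indicators are supermodular, and so is $G_\lambda$.

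It remains to handle finite precision. Let $f=c-G_\lambda$, which is submodular. The eigenvalues of $\mathbf M_S$ are at least $\sigma^2/\operatorname{tr}\boldsymbol\Sigma_{YY}$, and $|g_\lambda'(\mu)|\le1/(2\mu)$. By root isolation for the characteristic polynomial, one can therefore compute a multiple $\hat f(S)$ of $\eta$ with $|\hat f(S)-f(S)|\le\eta$, in time polynomial in the input length and $\log(1/\eta)$.

Set $\tilde f(S)=\hat f(S)-2\eta|S|^2$. For distinct $i,j\notin S$, consider the second difference of a set function on $S$, $S\cup\{i\}$, $S\cup\{j\}$, and $S\cup\{i,j\}$. It is at most $4\eta$ for $\hat f$ and equals $2$ for $|S|^2$. Hence $\tilde f/\eta$ is an integer-valued submodular function, which can be minimized exactly in polynomial time [15]. Its minimizer is within $2\eta(1+m^2)$ of optimal for $f$. Choose $\eta$ so that this is at most $\varepsilon$. ∎

The sign condition holds, for example, when each sensor measures a multiple of one state variable and $\boldsymbol\Sigma_{XX}^{-1}$ has nonpositive off-diagonal entries. This covers phase angle measurements with the covariance $(\rho^{|i-j|})$, $0\le\rho<1$. Indeed,

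$$\mathbf I-\mathbf M=\sigma^{-2}\mathbf H(\boldsymbol\Sigma_{XX}^{-1}+\sigma^{-2}\mathbf H^{\mathsf T}\mathbf H)^{-1}\mathbf H^{\mathsf T}.$$

Here $\mathbf H^{\mathsf T}\mathbf H$ is diagonal, so the middle factor is the inverse of an M-matrix and has nonnegative entries. It suffices to choose $\boldsymbol\Theta$ so that $\boldsymbol\Theta\mathbf H$ has nonnegative entries.

The next corollary is an instance of Topkis's monotonicity argument [16].

**Corollary 3.** *Under the hypotheses of Theorem 2, let $S$ and $S'$ solve (8) for uniform prices $c<c'$. Then $S'\subseteq S$. Moreover, the attack of Theorem 1 on $S$ minimizes $J_\lambda$ among all attacks on at most $|S|$ sensors.*

*Proof.* Compare $S$ with $S\cup S'$ at price $c$, and $S'$ with $S\cap S'$ at price $c'$. Adding the two inequalities and using supermodularity gives $(c-c')|S'\setminus S|\ge0$, so $S'\subseteq S$. The second claim follows directly from the optimality of $S$ in (8). ∎

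The resulting chain of sets may skip some cardinalities. Without the sign condition, a weaker guarantee is available for $\lambda>1$.

**Corollary 4.** *For rational data and any $\lambda>1$, a set $S$ with*

$$G_\lambda(S)-c(S)\ge\max_T\big[\lambda^{-1}G_\lambda(T)-c(T)\big]-\varepsilon$$

*can be found in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* The root $a$ in (3) is nonincreasing in $\lambda$. By (3) and (9),

$$-2g_\lambda'(\mu)=\frac a{\mu(1+a)},\qquad-2\lambda g_\lambda'(\mu)=\frac{1-\mu}{\mu^3(1+a)^2}.$$

The first expression is nonincreasing in $\lambda$ and the second is nondecreasing. Integrating from $\mu$ to $1$ gives $G_1/\lambda\le G_\lambda\le G_1$. Apply Theorem 2 with weight $1$ and prices $\lambda c_i$. ∎

### B. Hardness for Every $\lambda>1$

Fix $\lambda>1$ and write $g=g_\lambda$ and $G=G_\lambda$. Define the real-analytic function $\psi$ on $(0,1)$ by

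$$g'(z)=g'(\tfrac12)+g''(\tfrac12)(z-\tfrac12)+(z-\tfrac12)^2\psi(z).\tag{11}$$

Let $\psi[d,d']=(\psi(d)-\psi(d'))/(d-d')$, with $\psi[d,d]=\psi'(d)$.

We use Loewner's theorem [17, Ch. V] in the following form. Suppose that a real $C^1$ function on an open interval has a positive semidefinite matrix of divided differences at every finite set of distinct points. Then it continues analytically to the upper half-plane.

**Lemma 2.** *There are rationals $0<d_1<\dots<d_q<\frac12$, positive rationals $v_1,\dots,v_q$, and signs $\omega_1,\dots,\omega_q\in\{\pm1\}$ such that, with $u_j=\omega_jv_j^2$,*

$$\kappa:=-\sum_{j,l}u_ju_l\,\psi[d_j,d_l]>0.$$

*Proof.* Suppose that all the matrices $(\psi[d_j,d_l])$ with points in $(0,\frac12)$ are positive semidefinite. Then $\psi$ continues analytically to the upper half-plane. By (11), (9), and (10), so do $g'$, $w$, and $R(z)=z+2(1-z)w(z)/\lambda$.

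However, $R(z)^2=z^2+4(1-z)/\lambda$ has a simple zero at $\frac2\lambda(1+\mathrm i\sqrt{\lambda-1})$. This is impossible for the square of an analytic function. Hence the quadratic form is negative for some real $d_j$ and $u_j$. By continuity, these can be taken in the stated form. ∎

**Theorem 3.** *For every fixed $\lambda>1$, there are constants $\varepsilon_\lambda>0$ and $c_\lambda>0$ such that it is NP-hard to find a set whose value in (8) is within $\varepsilon_\lambda m$ of the maximum. This holds even if $\mathbf H=\mathbf I$, $\sigma^2=1$, all prices equal $c_\lambda$, and the spectrum of $\boldsymbol\Sigma_{XX}$ lies in a compact subset of $(0,\infty)$ that depends only on $\lambda$. Moreover, $G_\lambda$ is not supermodular in general.*

*Proof.* There is $\delta_0>0$ such that it is NP-hard to find, in a simple 3-regular graph, an independent set of size at least $1-\delta_0$ times the maximum [18], [19]. Let $(V,E)$ be such a graph, with independence number $\alpha$. For $T\subseteq V$, let $e(T)$ be the number of edges inside $T$.

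*Step 1: The instance.* Take the constants of Lemma 2. The sensors are the elements of $V$ and of $\mathcal B=E\times\{1,\dots,q\}$, so $m=(1+3q/2)|V|$.

Let $\zeta>0$ be a small rational, to be chosen in terms of $\lambda$ alone. The diagonal entry of $\mathbf M$ is $\frac12$ at each vertex and $d_j$ at each sensor $(e,j)$. For each edge $e=\{i,i'\}$ with $i<i'$, set

$$M_{i,(e,j)}=\zeta v_j,\qquad M_{i',(e,j)}=\zeta\omega_jv_j,$$

and symmetrically. All other entries are zero. By its row sums, the off-diagonal part of $\mathbf M$ has norm at most $3\zeta\sum_jv_j$.

Fix a positively oriented rectangular contour $\mathcal C$ around $[d_1,\frac12]$ that is symmetric about the real axis and has real parts in $(0,1)$. Take it thin enough that $g$ is holomorphic on and inside it. For small $\zeta$, the spectra of all principal submatrices of $\mathbf M$ lie inside $\mathcal C$. The rational matrix $\boldsymbol\Sigma_{XX}=\mathbf M^{-1}-\mathbf I$ then has the required spectrum. With $\mathbf H=\mathbf I$ and $\sigma^2=1$, it realizes $\mathbf M$.

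*Step 2: The value of $\mathcal B\cup T$.* Define

$$r_0(z)=\frac3{z-\frac12}\sum_j\frac{v_j^2}{z-d_j},\qquad r_1(z)=\frac1{z-\frac12}\sum_j\frac{u_j}{z-d_j}.$$

The block $\mathbf M_{\mathcal B}$ is diagonal. Taking the Schur complement with respect to it gives

$$|z\mathbf I-\mathbf M_{\mathcal B\cup T}|=|z\mathbf I-\mathbf M_{\mathcal B}|\prod_\xi(z-\tfrac12)\big(1-\zeta^2(r_0(z)+\xi r_1(z))\big),\tag{12}$$

where $\xi$ runs over the $|T|$ adjacency eigenvalues of the subgraph induced by $T$. These satisfy $|\xi|\le3$, $\sum\xi=0$, and $\sum\xi^2=2e(T)$.

Take $\zeta$ so small that $\zeta^2(|r_0|+3|r_1|)\le\frac12$ on $\mathcal C$. The principal logarithm of the last factor in (12) is then single-valued along $\mathcal C$. By the residue theorem,

$$G(S)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}g(z)\,\frac{d}{dz}\log|z\mathbf I-\mathbf M_S|\,dz.$$

Substituting (12) and integrating the last factor by parts yields

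$$G(\mathcal B\cup T)=G(\mathcal B)+\sum_\xi\Psi(\xi),\tag{13}$$

where

$$\Psi(\xi)=g(\tfrac12)-\frac1{2\pi\mathrm i}\oint_{\mathcal C}g'(z)\log\big(1-\zeta^2(r_0(z)+\xi r_1(z))\big)\,dz.$$

The function $\Psi$ does not depend on the graph. It is real on $[-3,3]$ by conjugate symmetry.

*Step 3: Edges inside $T$ reduce the value.* Uniformly on $[-3,3]$,

$$\Psi''(\xi)=\frac{\zeta^4}{2\pi\mathrm i}\oint_{\mathcal C}\frac{g'r_1^2}{(1-\zeta^2(r_0+\xi r_1))^2}\,dz=\frac{\zeta^4}{2\pi\mathrm i}\oint_{\mathcal C}g'r_1^2\,dz+O(\zeta^6).$$

Substitute (11) in the last integral. The affine part contributes zero, since its product with $r_1^2$ is a rational function of order $O(z^{-3})$ with all poles inside $\mathcal C$. The remaining part gives

$$\frac1{2\pi\mathrm i}\oint_{\mathcal C}g'r_1^2\,dz=\sum_{j,l}\frac{u_ju_l}{2\pi\mathrm i}\oint_{\mathcal C}\frac{\psi(z)\,dz}{(z-d_j)(z-d_l)}=-\kappa.$$

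For small $\zeta$, therefore, $\Psi''\le-\kappa\zeta^4/2$ on $[-3,3]$, and so

$$\Psi(\xi)\le\Psi(0)+\Psi'(0)\xi-\tfrac14\kappa\zeta^4\xi^2.$$

Summing in (13),

$$G(\mathcal B\cup T)\le G(\mathcal B)+\Psi(0)|T|-\tfrac12\kappa\zeta^4e(T),\tag{14}$$

with equality when $T$ is independent. Taking $T$ to be the two ends of an edge shows that $G$ is not supermodular.

*Step 4: The price.* As $\zeta\to0$, $\Psi(0)\to g(\frac12)$, and $0<g(\frac12)<g(d_q)$. Fix $\zeta$ so that, in addition to the earlier requirements, $0<\Psi(0)<g(d_q)$. Choose a positive rational $c_\lambda$ such that

$$0<\eta:=\Psi(0)-c_\lambda\le\tfrac12\kappa\zeta^4.$$

By Lemma 1(b), $g$ is convex. Jensen's inequality then gives $\operatorname{tr}g(\mathbf K)\ge\sum_ig(y_i^{\mathsf T}\mathbf Ky_i)$ for every orthonormal basis $(y_i)$. For $\beta\in\mathcal B\setminus S$, apply this to $\mathbf K=\mathbf M_{S\cup\{\beta\}}$, with the basis formed by the eigenvectors of $\mathbf M_S$ and the coordinate vector of $\beta$. This yields

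$$G(S\cup\{\beta\})-G(S)\ge g(M_{\beta\beta})\ge g(d_q)>c_\lambda.$$

Hence adding $\mathcal B$ to a set never decreases its value in (8).

*Step 5: The reduction.* Put $C_0=G(\mathcal B)-c_\lambda|\mathcal B|$. By Step 4 and (14), every $S$ satisfies

$$G(S)-c_\lambda|S|\le C_0+\eta\,(|T|-e(T)),\qquad T=S\cap V,$$

with equality if $S\supseteq\mathcal B$ and $T$ is independent. Deleting one end of each edge inside $T$ leaves an independent set of size at least $|T|-e(T)$. The maximum in (8) is therefore $C_0+\eta\alpha$.

A set within $\varepsilon_\lambda m$ of this maximum yields an independent set of size at least $\alpha-\varepsilon_\lambda m/\eta$. Since $\alpha\ge|V|/4$, the choice $\varepsilon_\lambda=\delta_0\eta/(4+6q)$ makes this at least $(1-\delta_0)\alpha$. All the constants depend only on $\lambda$, so the reduction takes polynomial time. ∎

The matrix $\mathbf H=\mathbf I$ is the DC model of a star network with unit reactances, the reference bus at the hub, and one flow meter on each line. The difficulty in Theorem 3 thus comes from the state correlations alone.

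Prices are essential in Theorem 2. A hard limit on the number of sensors, as in [7] and [9], is intractable for every weight when the matrix $\mathbf H$ and the noise level are unrestricted.

**Proposition 4.** *Fix $\lambda>0$ and an integer $r\ge0$. Given rational $\mathbf H$, $\boldsymbol\Sigma_{XX}$, $\sigma^2$, and an integer $k$, it is NP-hard to find $S$ with $|S|\le k$ and $G_\lambda(S)\ge m^{-r}\max_{|T|\le k}G_\lambda(T)$.*

*Proof.* It is NP-complete to decide whether a rational matrix $\mathbf C$ with $m$ columns has a linearly dependent set of at most $k$ columns [20]. Let $\boldsymbol\Pi$ be the orthogonal projector onto the row space of $\mathbf C$, and let $\Delta$ be a common denominator of its entries. Both are computable in polynomial time. Take $\mathbf H=\mathbf I-\boldsymbol\Pi$ and $\boldsymbol\Sigma_{XX}=\mathbf I$, so that

$$\mathbf M=\boldsymbol\Pi+\frac{\sigma^2}{1+\sigma^2}(\mathbf I-\boldsymbol\Pi).$$

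If the columns indexed by $S$ are independent, then $\boldsymbol\Pi_S$ is nonsingular and $|\mathbf M_S|\ge|\boldsymbol\Pi_S|\ge\Delta^{-m}$. Hence $2G_\lambda(S)\le m\log\Delta$.

If they are dependent, then $\mathbf M_S$ has an eigenvalue $\mu<\sigma^2$. Evaluating the scalar version of $\Phi$ at $a=1/\mu$ gives $2g_\lambda(\mu)\ge\log(1/\mu)-\lambda-1$. Hence $2G_\lambda(S)\ge\log(1/\sigma^2)-\lambda-1$.

Choose $\sigma^2$ of polynomial bit length with $\log(1/\sigma^2)>m^{r+1}\log\Delta+\lambda+1$. If a dependent set of size at most $k$ exists, then every set meeting the approximation guarantee is dependent. This can be checked in polynomial time. ∎

## VI. Numerical Examples

Both examples are direct evaluations of the formulas above, in nats.

First let $m=1$, $\sigma^2=1$, $\boldsymbol\Omega=3$, and $\lambda=6$. The cost without an attack is $0.693$, and (6) gives $a=1$.

| Construction | Attack variance | Cost $J_\lambda$ |
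|---|---|---|
| $\lambda^{-1}\boldsymbol\Omega$ | $0.500$ | $0.571$ |
| $\lambda^{-1/2}\boldsymbol\Omega$ | $1.225$ | $0.544$ |
| Theorem 1 | $1.000$ | $0.539$ |

Next let two sensors observe the same state variable, with $\mathbf H=(1,1)^{\mathsf T}$, $\boldsymbol\Sigma_{XX}=49.5$, $\sigma^2=1$, and $\lambda=1$. Here $g_1(\mu)=\frac12(\mu-1-\log\mu)$. Either sensor alone has value $g_1(0.505)=0.094$, whereas the pair has value $g_1(0.01)=1.808$. At a price of $0.1$ per sensor, neither is worth compromising alone, yet the pair has net value $1.608$. An assessment that examines sensors one at a time misses this vulnerability.

## VII. Conclusions

For linear Gaussian state estimation and attacks that are independent of the state and the noise, we have determined the optimal stealth attack for every weight and every set of compromised sensors. The solution corrects the constructions in use for $\lambda>1$, settles the case $\lambda<1$, and gives the full tradeoff between mutual information and divergence. With priced sensors, the best set is computable to any additive accuracy in polynomial time when $\lambda\le1$ or a sign condition holds. In general, the problem is NP-hard for every fixed $\lambda>1$. Attacks that depend on the realized measurements, and non-Gaussian states, are not covered by these results.
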